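\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\EQ}{\mathbb{E}_{\mathbb{Q}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Vm}{V_{\max}}
\newcommand{\Safe}{\Pi^{\mathrm{safe}}}
\DeclareMathOperator{\conv}{conv}

\title{On Control of Drawdown without Independence:\\
Explicit Guarantees and Minimax Optimality for Box Supports}
\author{Claude}
\date{Autonomous unpublished manuscript}

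\begin{document}
\maketitle

\begin{abstract}
A limit on \emph{drawdown}, the relative loss from the running peak of wealth, can be enforced on every return path by drawdown-modulated feedback.
For independent returns with a known law, Hsieh (2026) showed that the best such policy earns at least as much in expectation as any linear time-invariant (LTI) policy meeting the same limit.
In this paper, we remove independence and quantify the advantage.
We assume only that the returns have known compact supports and known deterministic conditional means, and that every nonzero position can lose.
Our first result is an explicit safe policy whose expected terminal wealth is bounded below, under every such law, by a scalar recursion that involves no optimization over actions.
For box supports, with any number of assets and proportional costs on positions, this policy is exactly minimax optimal, and an independent law attains the bound.
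Finally, suppose that the support and mean are time invariant and that some position has positive expected net return.
Then the policy beats every safe LTI policy by an explicit margin at each horizon of two or more stages.
Its guarantee grows exponentially with the horizon, at a rate that we identify, whereas the LTI return stays bounded.
\end{abstract}

\section{Introduction}

A \emph{drawdown} limit forbids an account from falling more than a fixed percentage below its previous peak.
We consider a discrete-time, multi-asset account that must obey such a limit on all supported return paths up to a finite horizon.
We ask how much expected return can be guaranteed when only the supports and the conditional means of the returns are known.

The usual point of comparison is the linear time-invariant (LTI) law $u(k)=KV(k)$.
Its safety depends only on the support, and its expected return depends only on the conditional mean.
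An LTI investor therefore needs no further model of the market, and we seek a policy that does better with the same information.

\subsection{Drawdown Modulation and Related Work}

Investing in proportion to the \emph{cushion}, the excess of wealth over its drawdown floor, goes back to \citet{GZ} and \citet{CK}.
\citet{CO} and \citet{KOP} solve long-run problems in general models in which the running maximum is continuous.
\citet{Elie} treats a finite horizon in the Black--Scholes model by viscosity methods.
In discrete time, the Grossman--Zhou rule need not be optimal \citep{KN}, and the optimal long-run rate has a dynamic-programming characterization \citep{HH}.
Drawdown-modulated feedback was introduced by \citet{HBa} and compared with LTI feedback, at equal expected drawdown, by \citet{HBb}.

The closest work is \citet{Hsieh}, whose model we use.
For independent returns, Theorem~4.4 there expresses the optimal expected terminal wealth as $V_0J_0(1)$, where the functions $J_k$ solve a Bellman recursion.
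For time-invariant support and mean and at least two stages, Theorem~5.3 there deduces that
\begin{equation}\label{eq:old}
J_0(1)-1\geq \E[R_K],
\end{equation}
where $R_K$ is the return of any LTI policy meeting the limit.
The inequality is strict if $K$ has positive expected one-stage net return.
This theorem requires independence, its policy requires the full return law, and it does not state how large the gap is.
We improve it in all three respects.

Our tools are classical.
The ladders of Section~\ref{sec:ladders} are power curves of statistical tests, and their use follows the comparison of experiments of \citet{Blackwell} and the least favorable pairs of \citet{HS}.
Lemma~\ref{lem:minorant} is a case of the extension inequality of \citet{Lovasz}, which for one asset is the Edmundson--Madansky bound \citep{Madansky}.
\citet{MT} and \citet{KLS} apply that extension to multi-asset superhedging.
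We also use the martingale method of \citet{CH}, with monotone multipliers in the spirit of \citet{HP}, the tail-mean formula of \citet{RU}, and the martingale bounds of \citet{Kingman}.

\subsection{Contributions}

We assume throughout that the supports are compact, the conditional means are deterministic, and every nonzero position can lose.
We construct a safe feedback policy and a number $A_0$ such that expected terminal wealth is at least $A_0V_0$, whatever the dependence across stages and assets (Theorem~\ref{thm:main}).

For box supports, and for the larger class in Proposition~\ref{prop:box}, we exhibit an independent law under which no safe policy exceeds $A_0V_0$.
This solves the minimax problem at every horizon.
It also replaces \eqref{eq:old} by $J_0(1)\geq A_0$, the best bound possible for the given supports and means.
For other supports, we claim only the guarantee.

Under time-invariant data with some position of positive expected net return, the guarantee is of exact order $\lambda^N$ in the horizon $N$, where $\lambda>1$ solves a scalar equation.
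Safe linear policies have bounded expected return, even if their deterministic gains vary in time, and they fall short by an explicit margin for every $N\geq2$ (Theorem~\ref{thm:lti}).

\emph{Notation.}
Absolute values of vectors and inequalities between vectors are taken componentwise.
We write $t^+:=\max\{t,0\}$, $\R_+:=[0,\infty)$, and $\conv$ for the convex hull.

\section{Preliminaries}

Fix a horizon $N\geq1$ and a drawdown limit $d_{\max}\in(0,1)$, abbreviated to $\delta$.
Let $V(k)$ be the account value, with $V(0)=V_0>0$, and put $\Vm(k):=\max_{i\leq k}V(i)$.

\subsection{Return Model and Mean Information}

For $k=0,\dots,N-1$, we are given a nonempty compact set $\X_k\subset\R^m$ and a vector $\mu_k\in\conv\X_k$.
Let $X(k)$ be the stage-$k$ return vector, and let $\mathcal F_k$ be generated by $X(0),\dots,X(k-1)$.
We denote by $\mathcal P$ the set of all laws $\PP$ of the return path such that, almost surely and for each $k$,
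\[
X(k)\in\X_k,\qquad \E_\PP[X(k)\mid\mathcal F_k]=\mu_k .
\]

\subsection{Account Dynamics and Safe Policies}

A causal policy chooses $u(k)\in\R^m$ as a Borel function of past returns.
With cost rates $\varepsilon\in\R_+^m$, the account evolves by
\[
V(k+1)=V(k)+Y(u(k),X(k)),\qquad Y(u,x):=u^\top x-\varepsilon^\top|u| .
\]
The payoff $Y$ is affine in $x$, and it is superadditive and positively homogeneous in $u$.
The worst-case loss of an action is $h_k(u):=-\min_{x\in\X_k}Y(u,x)$.
As in Theorems~4.4 and~5.3 of \citet{Hsieh}, we assume that
\begin{equation}\label{eq:NA}
h_k(u)>0\quad\text{for all }u\neq0\text{ and all }k .
\end{equation}
Since $h_k$ is continuous and positively homogeneous, $\Gamma_k:=\{\gamma:h_k(\gamma)\leq1\}$ is then compact. Define
\[
r_k:=\max_{\gamma\in\Gamma_k}Y(\gamma,\mu_k)\geq0,\qquad g_k:=1+r_k .
\]
By homogeneity, $Y(u,\mu_k)\leq r_kh_k(u)$ for every $u$.

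\begin{definition}[Safe Policy]
A causal policy $\pi$ is \emph{safe} if $V(k)\geq(1-\delta)\Vm(k)$ for all $k\leq N$ on every path in $\X_0\times\dots\times\X_{N-1}$.
The class of safe policies is $\Safe$, and the return of $\pi$ is $R_\pi:=V_\pi(N)/V_0-1$.
\end{definition}

Let $C(k):=V(k)-(1-\delta)\Vm(k)$ be the cushion. We normalize it by setting
\[
y(k):=\frac{C(k)}{\delta\Vm(k)},\qquad
S(k):=y(k)+\frac{Y(u(k),X(k))}{\delta\Vm(k)} .
\]
Then $y(0)=1$ and $V(k+1)=\Vm(k)(1-\delta+\delta S(k))$. Hence
\begin{equation}\label{eq:dyn}
y(k+1)=\min\{S(k),1\},\qquad
\Vm(k+1)=\Vm(k)\max\{1,\,1-\delta+\delta S(k)\}.
\end{equation}
A policy is therefore safe exactly when $S(k)\geq0$ at all stages on all supported paths.
This is the condition $h_k(u(k))\leq C(k)$ of \citet[Theorem~3.2]{Hsieh}.
By compactness of $\Gamma_k$, safe account values are bounded, so their expectations exist.

\section{Unit Claims and Ladders}\label{sec:ladders}

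In this section the stage $k$ is fixed and omitted from the notation.

\subsection{A Distribution-Free One-Stage Bound}

A \emph{unit claim} is a pair $(\theta,u)$ whose payoff $\varphi(x):=\theta+Y(u,x)$ lies in $[0,1]$ for all $x\in\X$.
We call $\theta$ its \emph{price} and $\varphi(\mu)$ its \emph{mean}.
Because $\varphi$ is affine, its expectation equals $\varphi(\mu)$ under every law with mean $\mu$.

\begin{definition}[Ladder]\label{def:ladder}
Consider unit claims $(\theta_i,u^{(i)})$, $i=1,\dots,n$, with payoffs $\varphi_i$ and means $p_i$, where $0<\theta_1<\dots<\theta_n=1$ and $u^{(n)}=0$.
Put $\theta_0=p_0=0$ and
\[
q_i:=\theta_i-\theta_{i-1},\qquad \ell_i:=(p_i-p_{i-1})/q_i .
\]
The claims form a \emph{ladder} if $g=\ell_1\geq\ell_2\geq\dots\geq\ell_n\geq0$.
The ladder is \emph{tight} if there are points $x^{(1)},\dots,x^{(n)}\in\conv\X$ with
\begin{equation}\label{eq:tight}
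\sum_i q_i\ell_i\,x^{(i)}=\mu,\qquad \Bigl|\sum_i q_i\,x^{(i)}\Bigr|\leq\varepsilon .
\end{equation}
\end{definition}

Note that $\sum_iq_i=\sum_iq_i\ell_i=1$.
A ladder always exists.
If $r=0$, take $n=1$.
Otherwise, let $\gamma^\star\in\Gamma$ attain $r$ and put $b:=\max_{x\in\X}(1+Y(\gamma^\star,x))\geq g>1$.
The claims $(1/b,\gamma^\star/b)$ and $(1,0)$ form a ladder with $\ell_1=g$ and $\ell_2=(b-g)/(b-1)$.

\begin{lemma}[One-Stage Guarantee]\label{lem:minorant}
Given a ladder and numbers $s_1\geq\dots\geq s_n\geq s_{n+1}:=0$, set
\[
y:=\sum_iq_is_i,\qquad \nu(s):=\sum_i(s_i-s_{i+1})u^{(i)} .
\]
Then $y+Y(\nu(s),x)\geq0$ on $\X$.
Moreover, if $F:\R_+\to\R$ is concave and nondecreasing, and $X$ takes values in $\X$ and has mean $\mu$, then
\[
\E\bigl[F\bigl(y+Y(\nu(s),X)\bigr)\bigr]\geq\sum_iq_i\ell_iF(s_i).
\]
\end{lemma}

\begin{proof}
Let $a_i:=s_i-s_{i+1}\geq0$. Summation by parts gives $y=\sum_ia_i\theta_i$.
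By superadditivity,
\[
y+Y(\nu(s),x)\geq\sum_ia_i\varphi_i(x)\geq0,\qquad x\in\X .
\]
Fix $x\in\X$ and let $z_i:=\sum_{j\geq i}a_j\varphi_j(x)$, so that $0\leq z_i\leq s_i$ and $z_{n+1}=0$.
Using concavity twice,
\[
F(z_i)-F(z_{i+1})\geq F\bigl(s_{i+1}+a_i\varphi_i(x)\bigr)-F(s_{i+1})
\geq\varphi_i(x)\bigl[F(s_i)-F(s_{i+1})\bigr].
\]
Summing over $i$ and using monotonicity of $F$, we obtain
\[
F\bigl(y+Y(\nu(s),x)\bigr)\geq F(0)+\sum_i\varphi_i(x)\bigl[F(s_i)-F(s_{i+1})\bigr].
\]
Taking expectations replaces $\varphi_i(x)$ by $p_i$.
Since $p_n=1$, the right-hand side becomes $\sum_i(p_i-p_{i-1})F(s_i)$, as required.
\end{proof}

\subsection{Tight Ladders for Box Supports}

\begin{proposition}[Existence of Tight Ladders]\label{prop:box}
Suppose that $\conv\X=\mathcal B_1\times\dots\times\mathcal B_J$, and let $\mu^j$ and $\varepsilon^j$ be the corresponding blocks of $\mu$ and $\varepsilon$.
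Assume that, for each $j$, either
\begin{enumerate}
\item[(i)] $\mathcal B_j\subset\R$ is an interval, or
\item[(ii)] $\varepsilon^j=0$ and $\mathcal B_j$ is centrally symmetric about a scalar multiple of $\mu^j$.
\end{enumerate}
Then there is a tight ladder with $n\leq J+1$.
In particular, this holds for every box with arbitrary cost rates, and for every cost-free ellipsoid centered at $0$ or at $\mu$.
\end{proposition}

\begin{proof}
\emph{Step 1: one claim per block.}
Call block $j$ \emph{inactive} if $|\mu^j|\leq\varepsilon^j$, and \emph{active} otherwise.
For each active block we find points $x^j_\pm\in\mathcal B_j$ and a unit claim, with price $\bar\theta_j$ and mean $\bar p_j$, such that $0<\bar\theta_j<\bar p_j\leq1$ and
\begin{equation}\label{eq:block}
\bar p_jx^j_++(1-\bar p_j)x^j_-=\mu^j,\qquad
\bigl|\bar\theta_jx^j_++(1-\bar\theta_j)x^j_-\bigr|\leq\varepsilon^j .
\end{equation}

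In case (i), reflect the coordinate if necessary so that $\mu^j>\varepsilon^j$, and write $\mathcal B_j=[x^j_-,x^j_+]$.
By \eqref{eq:NA}, we have $x^j_-<\varepsilon^j<\mu^j\leq x^j_+$.
The payoff $(x^j-x^j_-)/(x^j_+-x^j_-)$ is that of a unit claim with price $(\varepsilon^j-x^j_-)/(x^j_+-x^j_-)$, and \eqref{eq:block} follows.

In case (ii), we have $\mu^j\neq0$, and \eqref{eq:NA} places $0$ in the interior of $\mathcal B_j$.
The line $\R\mu^j$ meets $\mathcal B_j$ in a segment with endpoints $x^j_-=-\alpha\mu^j$ and $x^j_+=\beta\mu^j$, where $\alpha>0$ and $\beta\geq1$.
The central symmetry exchanges these endpoints.
Since $x^j_-$ is a boundary point, it minimizes some nonzero linear functional $u^\top x^j$ over $\mathcal B_j$.
By symmetry, $x^j_+$ maximizes it.
The functional is not constant on $\mathcal B_j$, so we may scale $u$ to get $u^\top(x^j_+-x^j_-)=1$.
Then $u^\top(x^j-x^j_-)$ is the payoff of a unit claim with $\bar\theta_j=\alpha/(\alpha+\beta)$ and $\bar p_j=(\alpha+1)/(\alpha+\beta)$, and \eqref{eq:block} holds.

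\emph{Step 2: the ladder.}
Let $\Phi$ be the least concave function on $[0,1]$ lying on or above $(0,0)$, $(1,1)$ and the points $(\bar\theta_j,\bar p_j)$.
It is piecewise linear, with $\Phi(0)=0$ and $\Phi\leq\Phi(1)=1$.
Its slopes are therefore nonincreasing and nonnegative.
List the claims belonging to its interior vertices in order of price, and append the claim $(1,0)$.
The numbers $\ell_i$ are then the slopes of $\Phi$.

\emph{Step 3: tightness.}
Fix an active block.
Consider the convex set of all $t\in[0,1]^n$ with $\sum_iq_it_i=\bar\theta_j$.
At the constant vector in this set, $\sum_iq_i\ell_it_i=\bar\theta_j<\bar p_j$.
If instead $t_i$ is the fraction of $[\theta_{i-1},\theta_i]$ that lies in $[0,\bar\theta_j]$, this sum equals $\Phi(\bar\theta_j)\geq\bar p_j$.
Hence some $t$ in the set has $\sum_iq_i\ell_it_i=\bar p_j$.
Let block $j$ of $x^{(i)}$ be $t_ix^j_++(1-t_i)x^j_-$.
For an inactive block, let it be $\mu^j$.
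Then \eqref{eq:tight} follows from \eqref{eq:block}.

It remains to check that $\ell_1=g$.
For $\gamma\in\Gamma$, the affine function $G:=1+Y(\gamma,\cdot)$ is nonnegative on $\conv\X$.
So \eqref{eq:tight} gives
\[
G(\mu)=\sum_iq_i\ell_iG(x^{(i)})\leq\ell_1\sum_iq_iG(x^{(i)})\leq\ell_1,
\]
and $g\leq\ell_1$.
Conversely, $\varphi_1\geq0$ means that $h(u^{(1)})\leq\theta_1$. Thus $p_1\leq\theta_1+r\theta_1$, that is, $\ell_1\leq g$.
\end{proof}

\section{Optimal Drawdown-Safe Control without Independence}

\subsection{Minimax Control Problem}

\begin{problem}[Best Guaranteed Expected Wealth]\label{prob}
Determine
\[
\sup_{\pi\in\Safe}\ \inf_{\PP\in\mathcal P}\ \E_\PP[V_\pi(N)],
\]
together with an optimal policy and a least favorable law.
\end{problem}

\subsection{Explicit Recursion and Optimality}

Choose a ladder at each stage.
On an auxiliary probability space with measure $\Q$, let $\ell(0),\dots,\ell(N-1)$ be independent, where the law of $\ell(k)$ puts weight $q_i$ on the slope $\ell_i$ of the stage-$k$ ladder.
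Thus $0\leq\ell(k)\leq g_k$ and $\EQ[\ell(k)]=1$.
Starting from $Z_N=A_N=1$, define
\begin{equation}\label{eq:rec}
Z_k:=\max\{g_kA_{k+1},\ \ell(k)Z_{k+1}\},\qquad A_k:=1-\delta+\delta\,\EQ[Z_k].
\end{equation}
This is a multiplicative form of the recursion of \citet{Lindley}, with a barrier determined by the preceding mean.
Each $Z_k$ is at least $1$ and takes finitely many values, and $Z_{k+1}$ is independent of $\ell(k)$.
Our candidate value functions are
\begin{equation}\label{eq:F}
F_k(s):=1-\delta+\delta\min_{\xi\geq A_k}\bigl\{\xi s+\EQ(Z_k-\xi)^+\bigr\},\qquad s\geq0 .
\end{equation}

\begin{lemma}[Properties of the Recursion]\label{lem:prop}
For every $k\leq N$, we have $Z_k\geq A_k$, the function $F_k$ is concave and nondecreasing, and
\begin{equation}\label{eq:lin}
F_k(s)=A_k(1-\delta+\delta s)\quad\text{for }s\geq1 .
\end{equation}
Moreover, $A_k\leq(1+\delta r_k)A_{k+1}$ for $k<N$, and $F_N(s)=1-\delta+\delta s$ for all $s\geq0$.
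\end{lemma}

\begin{proof}
We have $Z_N=A_N$. Suppose that $Z_{k+1}\geq A_{k+1}$.
Since $\ell(k)\leq g_k$,
\[
Z_k\leq g_kA_{k+1}+\ell(k)(Z_{k+1}-A_{k+1}).
\]
Taking expectations gives $\EQ[Z_k]\leq\EQ[Z_{k+1}]+r_kA_{k+1}$. Therefore
$A_k\leq(1+\delta r_k)A_{k+1}\leq g_kA_{k+1}\leq Z_k$, which completes the induction.

The function $F_k$ is a minimum of nondecreasing affine functions of $s$.
For $s\geq1$, the expression in braces in \eqref{eq:F} is nondecreasing in $\xi$.
Its minimum is thus $A_ks+\EQ[Z_k]-A_k$, which gives \eqref{eq:lin}.
The formula for $F_N$ follows from $Z_N=A_N=1$.
\end{proof}

We now define the policy.
Fix $k<N$ and $y\in[0,1]$, and write $c:=g_kA_{k+1}$ and $T:=\ell(k)Z_{k+1}$. Let
\[
\xi^\star:=\min\{\xi\geq c:\Q(T>\xi)\leq y\},\qquad \rho:=y-\Q(T>\xi^\star)\geq0 .
\]
If $\xi^\star>c$, minimality and the finite range of $T$ give $\rho<\Q(T=\xi^\star)$.
Using the stage-$k$ ladder, define the vector $s^\star=s^\star(k,y)$ by
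\begin{equation}\label{eq:sstar}
s_i^\star:=\Q(\ell_iZ_{k+1}>\xi^\star)+
\begin{cases}
\rho\,\Q(\ell_iZ_{k+1}=\xi^\star)/\Q(T=\xi^\star), & \xi^\star>c,\\
\rho\,\mathbf 1_{\{i=1\}}/q_1, & \xi^\star=c .
\end{cases}
\end{equation}

\begin{lemma}[Optimal Allocation of the Cushion]\label{lem:alloc}
We have $s^\star_1\geq\dots\geq s^\star_n\geq0$ and $\sum_iq_is_i^\star=y$. Furthermore,
\begin{equation}\label{eq:alloc}
F_k(y)=\max\Bigl\{\sum_iq_i\ell_iF_{k+1}(s_i):\ s\in\R_+^n,\ \sum_iq_is_i\leq y\Bigr\},
\end{equation}
and $s^\star$ attains the maximum.
\end{lemma}

\begin{proof}
Both $\Q(\ell_iZ_{k+1}>\xi^\star)$ and $\Q(\ell_iZ_{k+1}\geq\xi^\star)$ are nonincreasing in $i$.
If $\xi^\star>c$, then $s^\star$ is a convex combination of these two sequences.
If $\xi^\star=c$, it is the first sequence with its first entry increased.
So $s^\star$ is ordered as claimed.
By independence, $\sum_iq_is^\star_i=\Q(T>\xi^\star)+\rho=y$.

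\emph{Upper bound.}
Let $s$ be feasible in \eqref{eq:alloc} and let $\xi\geq c$.
If $\ell_i>0$, then $\xi/\ell_i\geq A_{k+1}$, so $\xi/\ell_i$ is admissible in the minimum defining $F_{k+1}$. Hence
\begin{equation}\label{eq:fenchel}
\ell_iF_{k+1}(s_i)\leq(1-\delta)\ell_i+\delta\bigl[\xi s_i+\EQ(\ell_iZ_{k+1}-\xi)^+\bigr].
\end{equation}
This also holds if $\ell_i=0$.
Multiply by $q_i$ and sum. Since $(T-\xi)^+=(Z_k-\xi)^+$ for $\xi\geq c$, we get
\begin{equation}\label{eq:dual}
\sum_iq_i\ell_iF_{k+1}(s_i)\leq1-\delta+\delta\bigl[\xi y+\EQ(Z_k-\xi)^+\bigr].
\end{equation}
By Lemma~\ref{lem:prop}, $A_k\leq c$.
On $[A_k,c]$, the last bracket equals $\EQ[Z_k]-\xi(1-y)$, which is nonincreasing in $\xi$.
Its minimum over $\xi\geq c$ therefore equals its minimum over $\xi\geq A_k$.
Thus the left-hand side of \eqref{eq:dual} is at most $F_k(y)$.

\emph{Attainment.}
For a scalar $\sigma\geq0$, the convex function $\eta\mapsto\eta\sigma+\EQ(Z_{k+1}-\eta)^+$ has right derivative $\sigma-\Q(Z_{k+1}>\eta)$ and left derivative $\sigma-\Q(Z_{k+1}\geq\eta)$.
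A point $\eta\geq A_{k+1}$ therefore minimizes it over $[A_{k+1},\infty)$ in either of two situations:
\begin{enumerate}
\item[(a)] $\Q(Z_{k+1}>\eta)\leq\sigma\leq\Q(Z_{k+1}\geq\eta)$;
\item[(b)] $\eta=A_{k+1}$ and $\Q(Z_{k+1}>\eta)\leq\sigma$.
\end{enumerate}
For $\ell_i>0$, take $\sigma=s_i^\star$ and $\eta=\xi^\star/\ell_i$.
If $\xi^\star=c$ and $i=1$, then (b) holds because $\ell_1=g_k$. In all other cases (a) holds.
So \eqref{eq:fenchel} is an equality at $(s^\star,\xi^\star)$.
It is also an equality if $\ell_i=0$, since then $s_i^\star=0$.
Hence \eqref{eq:dual} is an equality at $(s^\star,\xi^\star)$, and its right-hand side is at least $F_k(y)$.
\end{proof}

With $\nu$ formed from the stage-$k$ ladder as in Lemma~\ref{lem:minorant}, let $\pi^\circ$ be the feedback law
\begin{equation}\label{eq:policy}
u(k)=\delta\,\Vm(k)\,\nu\bigl(s^\star(k,y(k))\bigr).
\end{equation}
The map $y\mapsto s^\star(k,y)$ is affine on each of finitely many intervals, so this law is Borel.

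\begin{theorem}[Explicit Guarantee and Minimax Optimality]\label{thm:main}
Assume \eqref{eq:NA}.
\begin{enumerate}
\item[(i)] For any choice of ladders, $\pi^\circ$ is safe and
\[
\E_\PP[V_{\pi^\circ}(N)]\geq A_0V_0\quad\text{for every }\PP\in\mathcal P .
\]
\item[(ii)] If the ladders are tight, there is a law $\PP^\circ\in\mathcal P$ with stagewise-independent returns such that
\[
\E_{\PP^\circ}[V_\pi(N)]\leq A_0V_0\quad\text{for every }\pi\in\Safe .
\]
Consequently, $(\pi^\circ,\PP^\circ)$ is a saddle point of Problem~\ref{prob}, and
\[
\max_{\pi\in\Safe}\inf_{\PP\in\mathcal P}\E_\PP[V_\pi(N)]
=\min_{\PP\in\mathcal P}\sup_{\pi\in\Safe}\E_\PP[V_\pi(N)]=A_0V_0 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
For any safe policy, put $U(k):=\Vm(k)F_k(y(k))$.
Lemma~\ref{lem:prop} gives $U(0)=A_0V_0$ and $U(N)=V(N)$.
We also have
\begin{equation}\label{eq:U}
U(k+1)=\Vm(k)F_{k+1}(S(k)).
\end{equation}
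Indeed, this follows from \eqref{eq:dyn} when $S(k)\leq1$, and from \eqref{eq:dyn} and \eqref{eq:lin} when $S(k)>1$.

(i) Suppose that $y(k)\in[0,1]$. Under \eqref{eq:policy}, we have $S(k)=y(k)+Y(\nu(s^\star),X(k))$.
By Lemmas~\ref{lem:minorant} and~\ref{lem:alloc}, this is nonnegative for every supported return.
By induction, $\pi^\circ$ is safe.

Let $\PP\in\mathcal P$. Almost surely, the conditional law of $X(k)$ given $\mathcal F_k$ is carried by $\X_k$ and has mean $\mu_k$.
The same two lemmas and \eqref{eq:U} yield
\[
\E_\PP[U(k+1)\mid\mathcal F_k]\geq\Vm(k)\sum_iq_i\ell_iF_{k+1}(s_i^\star)=U(k).
\]
Thus $U$ is a submartingale, and $\E_\PP[V(N)]\geq A_0V_0$.

(ii) Under $\PP^\circ$, generate the returns independently across stages as follows.
At stage $k$, select an index $i$ with probability $q_i\ell_i$.
Then draw $X(k)$ from a finitely supported law on $\X_k$ with mean $x^{(i)}$.
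The first condition in \eqref{eq:tight} shows that $\PP^\circ\in\mathcal P$.

Fix a safe policy and a history up to stage $k$, and set
\[
s_i:=y(k)+\frac{Y(u(k),x^{(i)})}{\delta\Vm(k)} .
\]
Since $Y$ is affine in $x$ and $x^{(i)}\in\conv\X_k$, safety gives $s_i\geq0$.
The second condition in \eqref{eq:tight} gives $\sum_iq_iY(u(k),x^{(i)})\leq0$, so $\sum_iq_is_i\leq y(k)$.
Apply Jensen's inequality given the selected index, and then \eqref{eq:alloc}:
\[
\E_{\PP^\circ}[U(k+1)\mid\mathcal F_k]\leq\Vm(k)\sum_iq_i\ell_iF_{k+1}(s_i)\leq U(k).
\]
Thus $U$ is a supermartingale, and $\E_{\PP^\circ}[V(N)]\leq A_0V_0$.
Together with (i), this proves the saddle-point property.
\end{proof}

\begin{remark}[Extremes of the Bellman Value]\label{rem:bellman}
For an independent law in $\mathcal P$, the optimal expected wealth is $V_0J_0(1)$ by \citet[Theorem~4.4]{Hsieh}. We have
\[
A_0\leq J_0(1)\leq\prod_{k<N}(1+\delta r_k).
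\]
The lower bound is Theorem~\ref{thm:main}(i), and $\PP^\circ$ attains it when the ladders are tight.
The upper bound follows from $Y(u(k),\mu_k)\leq r_kC(k)\leq\delta r_kV(k)$.
If $\mu_k\in\X_k$ for all $k$, it is attained by the deterministic returns $X(k)=\mu_k$.
For boxes, both bounds are thus exact.
\end{remark}

\begin{remark}[Uncertain Means]
For box supports, suppose that each coordinate of the conditional mean is known only to lie in a closed subinterval of its range.
Take the corresponding coordinate of $\mu_k$ to be the point of that subinterval nearest to zero.
The claims of Proposition~\ref{prop:box} then have conditional expectations at least $p_i$.
This suffices in Lemma~\ref{lem:minorant}, because $F(s_i)\geq F(s_{i+1})$.
Hence $(\pi^\circ,\PP^\circ)$ remains a saddle point over this larger set of laws.
\end{remark}

\section{Comparison with LTI Policies}

We now take $\X_k=\X$ and $\mu_k=\mu$, and use the same ladder at every stage.
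We assume that $r>0$, which means that some action has positive expected net return.
If $r=0$, no safe policy has positive expected return and $u=0$ is optimal. Define
\[
B_N:=1+r\sum_{j=1}^N g^{j-1}\delta^j,\qquad
\kappa:=(1-\delta)\Bigl(\log\frac1{1-\delta}-\delta\Bigr)>0 .
\]

\subsection{Return Limits for the Linear Benchmark}

By \citet[Proposition~5.1]{Hsieh}, the LTI law $u(k)=KV(k)$ is safe if and only if $h(K)\leq1-(1-\delta)^{1/N}$.
Its expected terminal wealth is $V_0(1+Y(K,\mu))^N$ under every $\PP\in\mathcal P$.
The best safe LTI return is therefore
\[
R_N^{\mathrm{LTI}}:=\bigl[1+r\bigl(1-(1-\delta)^{1/N}\bigr)\bigr]^N-1 .
\]
More generally, a \emph{linear policy} has the form $u(k)=K_kV(k)$ with deterministic gains $K_k$. We write $R_K$ for its return.

\begin{proposition}[Linear Return Bounds]\label{prop:linear}
For every safe linear policy and every $\PP\in\mathcal P$, we have $1+\E_\PP[R_K]\leq(1-\delta)^{-r}$.
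If $N\geq2$, then also $1+\E_\PP[R_K]\leq B_N-rg\kappa$.
\end{proposition}

\begin{proof}
Let $t_k:=h(K_k)$.
Safety along the path of worst returns gives $t_k<1$ and $\prod_k(1-t_k)\geq1-\delta$.
Successive conditioning gives
\[
1+\E_\PP[R_K]=\prod_k\bigl(1+Y(K_k,\mu)\bigr)\leq\prod_k(1+rt_k).
\]
To bound the last product, we may increase $t_0$ until $\prod_k(1-t_k)=1-\delta$.
The first claim then follows from $1+rt\leq e^{rt}\leq(1-t)^{-r}$.

Let $D$ count the successes in $N$ independent trials with success probabilities $t_k$. Then
\[
\prod_k(1+rt_k)=\E[g^D]=1+r\sum_{j=1}^Ng^{j-1}\Pr(D\geq j).
\]
Here $\Pr(D\geq1)=\delta$.
Given the time of the $j$th success, a further success has probability at most $\delta$.
So $\Pr(D\geq j)\leq\delta^j$ for all $j$. In addition,
\[
\Pr(D=1)=(1-\delta)\sum_k\frac{t_k}{1-t_k}\geq(1-\delta)\log\frac1{1-\delta}.
\]
Hence $\Pr(D\geq2)=\delta-\Pr(D=1)\leq\delta^2-\kappa$, and the second claim follows.
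\end{proof}

\subsection{Exponential Outperformance of Drawdown Modulation}

Write $A^{(N)}$ for the number $A_0$ at horizon $N$, with $A^{(0)}:=1$.
Extend $\ell(0),\ell(1),\dots$ to an infinite sequence of independent copies of a variable $\ell$.
Put $L_0:=1$ and $L_j:=\ell(0)\cdots\ell(j-1)$.
Unrolling \eqref{eq:rec}, and discarding the last term because $L_N\leq gL_{N-1}$, gives
\begin{equation}\label{eq:lookback}
A^{(N)}=1-\delta+\delta g\,\EQ\Bigl[\max_{0\leq j<N}A^{(N-1-j)}L_j\Bigr],\qquad N\geq1 .
\end{equation}
For $t>1$, let $\Lambda_t:=\sup_{j\geq0}t^{-j}L_j$, and write $\|\ell\|_\alpha:=(\EQ[\ell^\alpha])^{1/\alpha}$.

\begin{proposition}[Growth of the Guarantee]\label{prop:growth}
The equation $\lambda=\delta g\,\EQ[\Lambda_\lambda]$ has a unique solution $\lambda\in(1,g)$, and
\begin{equation}\label{eq:order}
\lambda^N\leq A^{(N)}\leq\frac{\lambda-\delta}{\lambda-1}\,\lambda^N,\qquad N\geq0 .
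\end{equation}
Moreover, $\lambda\geq\|\ell\|_{1/(1-\delta)}$. If $\delta g<1$, then also $\lambda\leq\|\ell\|_{1/(1-\delta g)}$.
\end{proposition}

\begin{proof}
\emph{Step 1: the root.}
For $t,t'>1$, we have $\Lambda_t\leq\sum_jt^{-j}L_j$ and $|\Lambda_t-\Lambda_{t'}|\leq\sum_j|t^{-j}-(t')^{-j}|L_j$.
Since $\EQ[L_j]=1$, the function $\Psi(t):=\delta g\,\EQ[\Lambda_t]-t$ is finite and continuous on $(1,\infty)$.
It is strictly decreasing, and $\Psi(g)<0$ because $\Lambda_g=1$.

The variable $\ell$ has mean $1$ and equals $g>1$ with positive probability, so it is not constant.
Fix $\alpha>1$ and let $t:=\|\ell\|_\alpha\in(1,g)$.
Then $(t^{-j}L_j)^\alpha$ is a martingale with mean $1$.
It tends to $0$ almost surely, since the mean of its square root decays geometrically.
For $x\geq1$, stop it when $t^{-j}L_j$ first exceeds $x$.
The stopped martingale is bounded by $(xg/t)^\alpha$.
Its limit is at least $x^\alpha$ on $\{\Lambda_t>x\}$ and is $0$ elsewhere.
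Bounded convergence gives
\[
(t/g)^\alpha x^{-\alpha}\leq\Q(\Lambda_t>x)\leq x^{-\alpha}.
\]
Since $\Lambda_t\geq1$, integration over $x\geq1$ yields
\[
1+\frac{(t/g)^\alpha}{\alpha-1}\leq\EQ[\Lambda_t]\leq\frac{\alpha}{\alpha-1}.
\]
For $\alpha=1/(1-\delta)$, the weighted arithmetic--geometric mean inequality gives
\[
\delta g\,\EQ[\Lambda_t]\geq g\bigl[\delta+(1-\delta)(t/g)^\alpha\bigr]\geq t .
\]
So $\Psi$ has a unique zero $\lambda$, and $\|\ell\|_{1/(1-\delta)}\leq\lambda<g$.
If $\delta g<1$ and $\alpha=1/(1-\delta g)$, then $\delta g\,\EQ[\Lambda_t]\leq1<t$, so $\lambda<t$.

\emph{Step 2: the lower bound in \eqref{eq:order}.}
The case $N=0$ is clear. Let $N\geq1$, assume the bound for all smaller horizons, and set $H:=\max_{j<N}g\lambda^{N-1-j}L_j$.
Then $H\geq L_N$, and \eqref{eq:lookback} gives $A^{(N)}\geq1-\delta+\delta\,\EQ[H]$.
Let $\Lambda'_\lambda$ be the copy of $\Lambda_\lambda$ built from $\ell(N),\ell(N+1),\dots$, and put $\zeta:=g\Lambda'_\lambda/\lambda$.
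Then $\zeta\geq1$, $\delta\,\EQ[\zeta]=1$, and $\zeta$ is independent of $L_N$.
Splitting the supremum at $j=N$ gives
\[
g\lambda^{N-1}\Lambda_\lambda=\max\{H,L_N\zeta\}\leq H+L_N(\zeta-1).
\]
Multiplying by $\delta$ and taking expectations, we obtain $\lambda^N\leq\delta\,\EQ[H]+1-\delta\leq A^{(N)}$.

\emph{Step 3: the upper bound in \eqref{eq:order}.}
Let $c_N:=\max_{j\leq N}\lambda^{-j}A^{(j)}$. By \eqref{eq:lookback},
\[
A^{(N)}\leq1-\delta+c_{N-1}\lambda^{N-1}\delta g\,\EQ[\Lambda_\lambda]=1-\delta+c_{N-1}\lambda^N .
\]
Hence $c_N\leq c_{N-1}+(1-\delta)\lambda^{-N}$.
Summing from $c_0=1$ gives $c_N\leq1+(1-\delta)/(\lambda-1)$, which is the stated constant.
\end{proof}

\begin{theorem}[Quantitative Improvement over LTI Policies]\label{thm:lti}
Assume \eqref{eq:NA}, a time-invariant compact support and conditional mean, $r>0$, and $N\geq2$.
\begin{enumerate}
\item[(i)] For every $\PP\in\mathcal P$ and every safe linear policy,
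\begin{align*}
1+\E_\PP[R_{\pi^\circ}]&\geq A^{(N)}\geq\max\{B_N,\lambda^N\},\\
\E_\PP[R_{\pi^\circ}]-\E_\PP[R_K]&\geq\max\bigl\{rg\kappa,\ \lambda^N-(1-\delta)^{-r}\bigr\}>0 .
\end{align*}
\item[(ii)] If the ladder is tight, the smallest possible advantage of optimal safe control over the best LTI policy is exactly
\[
\min_{\PP\in\mathcal P}\Bigl(\sup_{\pi\in\Safe}\E_\PP[R_\pi]-R_N^{\mathrm{LTI}}\Bigr)=A^{(N)}-1-R_N^{\mathrm{LTI}} .
\]
The minimum is attained by independent, identically distributed returns, and its $N$th root tends to $\lambda$ as $N\to\infty$.
\item[(iii)] For given $(r,\delta,N)$, which determine $R_N^{\mathrm{LTI}}$, the infimum of $\sup_{\pi\in\Safe}\E_\PP[R_\pi]$ over all such markets and all $\PP\in\mathcal P$ equals $B_N-1$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Keeping only $j=0$ in \eqref{eq:lookback} gives $A^{(N)}\geq1-\delta+\delta gA^{(N-1)}$.
The numbers $B_N$ satisfy this relation with equality, and $B_0=1$. Hence $A^{(N)}\geq B_N$.
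The remaining inequalities follow from Theorem~\ref{thm:main}(i) and Propositions~\ref{prop:linear} and~\ref{prop:growth}.

(ii) The identity is Theorem~\ref{thm:main}(ii), since $R_N^{\mathrm{LTI}}$ does not depend on $\PP$.
In constructing $\PP^\circ$, we may use the same law at every stage.
The limit follows from \eqref{eq:order} and the boundedness of $R_N^{\mathrm{LTI}}$.

(iii) By (i), the infimum is at least $B_N-1$.
For the converse, take one cost-free asset with $\X=[-1,\beta]$ and $\mu=r$, where $\beta>r$.
Here $\Gamma=[-1/\beta,1]$, so this market has the prescribed value of $r$.
The tight ladder of Proposition~\ref{prop:box} has $q_1=1/(1+\beta)$, $\ell_1=g$ and $\ell_2=1-r/\beta$.
As $\beta\to\infty$, the variable $\ell$ stays bounded by $g$ and tends to $1$ in probability.
Since $B_j$ increases with $j$, induction in \eqref{eq:lookback} shows that $A^{(N)}\to1-\delta+\delta gB_{N-1}=B_N$.
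Theorem~\ref{thm:main}(ii) completes the proof.
\end{proof}

\begin{remark}[Drawdown Modulation with Constant $\gamma$]
The factor $\|\ell\|_\alpha$, with $\alpha=1/(1-\delta)$, can be guaranteed without knowing the horizon.
Take $s_i:=\ell_i^\alpha/\EQ[\ell^\alpha]$ and $u(k)=C(k)\gamma$, where $\gamma:=\nu(s)$ lies in $\Gamma$ by Lemma~\ref{lem:minorant}.
Let $W(k):=\Vm(k)y(k)^\delta$.
From \eqref{eq:dyn} and $t^\delta\leq1-\delta+\delta t$, we get
\[
W(k)\leq V(k),\qquad W(k+1)\geq W(k)\bigl(1+Y(\gamma,X(k))\bigr)^\delta .
\]
By Lemma~\ref{lem:minorant}, the last factor has conditional mean at least $\sum_iq_i\ell_is_i^\delta=\|\ell\|_\alpha$.
Hence $\E_\PP[V(k)]\geq\|\ell\|_\alpha^kV_0$ for all $k$ and all $\PP\in\mathcal P$.
This adapts the change of utility of \citet{CO} to discrete time.
\end{remark}

\section{Numerical Illustration}

\subsection{Setup}

Take one cost-free asset with $\X=[-0.1,0.1]$ and $\mu=0.02$, and let $\delta=0.2$.
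These values are chosen so that the recursion can be followed by hand; they are not calibrated to data.
We have $r=0.2$, and $\ell$ equals $1.2$ or $0.8$ with equal probability.
For $N=2$, recursion \eqref{eq:rec} gives $Z_1=1.2$ and $A_1=1.04$.
Then $Z_0$ equals $1.44$ or $1.248$ with equal probability, so $A_0=1.0688$.

\subsection{Guaranteed Performance}

Table~\ref{tab} compares the exact minimax return with the best LTI return.
For $N\leq3$, the first action of $\pi^\circ$ puts the whole cushion at risk.
For $N=4$, formula \eqref{eq:sstar} gives $s^\star=(7/4,1/4)$, and the first action risks three quarters of it.

\begin{table}[ht]
\centering
\begin{tabular}{lccccc}
\hline
Horizon $N$ & 1 & 2 & 3 & 4 & 5\\
\hline
Best LTI return $R_N^{\mathrm{LTI}}$ & 4.00 & 4.27 & 4.36 & 4.41 & 4.44\\
Minimax return $A^{(N)}-1$ & 4.00 & 6.88 & 8.95 & 10.63 & 12.21\\
\hline
\end{tabular}
\caption{Expected return, in percent, under a $20\%$ drawdown limit.}
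\label{tab}
\end{table}

By Proposition~\ref{prop:linear}, no safe linear policy has an expected return above $4.57\%$ at any horizon.
Proposition~\ref{prop:growth} gives $1.0050\leq\lambda\leq1.0064$.
At $N=252$, the expected return of $\pi^\circ$ therefore exceeds $250\%$ under every law in $\mathcal P$.

\section{Conclusion}

This paper studied drawdown-safe control using only compact supports and deterministic conditional means, in markets where every nonzero position can lose.
A scalar recursion produces a safe policy and a guarantee on its expected wealth that holds without independence.
For boxes, and whenever tight ladders are used, the guarantee is the exact minimax value.
With time-invariant data and $r>0$, it exceeds the expected wealth of every safe linear policy at all horizons of two or more stages, and the gap grows exponentially.
We have not obtained an explicit minimax value for supports that admit no tight ladder.

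\begin{thebibliography}{99}

\bibitem[Blackwell(1953)]{Blackwell}
Blackwell, D. (1953). Equivalent comparisons of experiments. \emph{Annals of Mathematical Statistics}, 24, 265--272.

\bibitem[Cherny and Ob{\l}\'oj(2013)]{CO}
Cherny, V. and Ob{\l}\'oj, J. (2013). Portfolio optimisation under non-linear drawdown constraints in a semimartingale financial model. \emph{Finance and Stochastics}, 17, 771--800.

\bibitem[Cox and Huang(1989)]{CH}
Cox, J.~C. and Huang, C.-F. (1989). Optimal consumption and portfolio policies when asset prices follow a diffusion process. \emph{Journal of Economic Theory}, 49, 33--83.

\bibitem[Cvitani\'c and Karatzas(1994)]{CK}
Cvitani\'c, J. and Karatzas, I. (1994). On portfolio optimization under ``drawdown'' constraints. \emph{IMA Volumes in Mathematics and its Applications}, 65, 35--46.

\bibitem[Elie(2008)]{Elie}
Elie, R. (2008). Finite time Merton strategy under drawdown constraint: a viscosity solution approach. \emph{Applied Mathematics and Optimization}, 58, 411--431.

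\bibitem[Grossman and Zhou(1993)]{GZ}
Grossman, S.~J. and Zhou, Z. (1993). Optimal investment strategies for controlling drawdowns. \emph{Mathematical Finance}, 3, 241--276.

\bibitem[He and Pag\`es(1993)]{HP}
He, H. and Pag\`es, H.~F. (1993). Labor income, borrowing constraints, and equilibrium asset prices. \emph{Economic Theory}, 3, 663--696.

\bibitem[Hern\'andez-Bustos and Hern\'andez-Hern\'andez(2023)]{HH}
Hern\'andez-Bustos, D. and Hern\'andez-Hern\'andez, D. (2023). Portfolio management under drawdown constraint in discrete-time financial markets. \emph{Journal of Applied Probability}, 60(1).

\bibitem[Hsieh(2026)]{Hsieh}
Hsieh, C.-H. (2026). On control of drawdown: robust invariance and optimality. arXiv:2609.23272.

\bibitem[Hsieh and Barmish(2017a)]{HBa}
Hsieh, C.-H. and Barmish, B.~R. (2017a). On drawdown-modulated feedback control in stock trading. \emph{IFAC-PapersOnLine}, 50(1), 952--958.

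\bibitem[Hsieh and Barmish(2017b)]{HBb}
Hsieh, C.-H. and Barmish, B.~R. (2017b). On inefficiency of Markowitz-style investment strategies when drawdown is important. In \emph{Proceedings of the IEEE Conference on Decision and Control}, 3075--3080.

\bibitem[Huber and Strassen(1973)]{HS}
Huber, P.~J. and Strassen, V. (1973). Minimax tests and the Neyman--Pearson lemma for capacities. \emph{Annals of Statistics}, 1, 251--263.

\bibitem[Kardaras et~al.(2017)]{KOP}
Kardaras, C., Ob{\l}\'oj, J., and Platen, E. (2017). The num\'eraire property and long-term growth optimality for drawdown-constrained investments. \emph{Mathematical Finance}, 27, 68--95.

\bibitem[K\k{e}dra et~al.(2021)]{KLS}
K\k{e}dra, J., Libman, A., and Steblovskaya, V. (2021). Pricing multi-asset contingent claims in a multi-dimensional binomial market. arXiv:2106.13283.

\bibitem[Kingman(1970)]{Kingman}
Kingman, J.~F.~C. (1970). Inequalities in the theory of queues. \emph{Journal of the Royal Statistical Society, Series B}, 32, 102--110.

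\bibitem[Klass and Nowicki(2005)]{KN}
Klass, M.~J. and Nowicki, K. (2005). The Grossman and Zhou investment strategy is not always optimal. \emph{Statistics \& Probability Letters}, 74, 245--252.

\bibitem[Lindley(1952)]{Lindley}
Lindley, D.~V. (1952). The theory of queues with a single server. \emph{Proceedings of the Cambridge Philosophical Society}, 48, 277--289.

\bibitem[Lov\'asz(1983)]{Lovasz}
Lov\'asz, L. (1983). Submodular functions and convexity. In \emph{Mathematical Programming: The State of the Art}, 235--257. Springer.

\bibitem[Madansky(1959)]{Madansky}
Madansky, A. (1959). Bounds on the expectation of a convex function of a multivariate random variable. \emph{Annals of Mathematical Statistics}, 30, 743--746.

\bibitem[Matsuda and Takemura(2018)]{MT}
Matsuda, T. and Takemura, A. (2018). Game-theoretic derivation of upper hedging prices of multivariate contingent claims and submodularity. arXiv:1806.07626.

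\bibitem[Rockafellar and Uryasev(2000)]{RU}
Rockafellar, R.~T. and Uryasev, S. (2000). Optimization of conditional value-at-risk. \emph{Journal of Risk}, 2(3), 21--41.

\end{thebibliography}

\end{document}
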